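# Constant-Memory Sampling for the n Best Hypotheses with Optimal Sample Size for Every Buffer Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheffer and Wrobel showed that the $n$ approximately best of $N$ hypotheses can be found by sampling with a buffer of any size $b>n$. Their theorem does not bound the number of examples. Later streaming algorithms evaluate one hypothesis per example and leave open what a larger buffer is worth. We present an algorithm with the same $\varepsilon$–$\delta$ guarantee, the same buffer and the same class of utility functions. For classification accuracy, it never draws more than
$$O\!\left(\frac1{\varepsilon^2}\left[\frac{N-n}{b-n}\ln\frac{\min(n,N-n)}{\delta}+\ln\frac N\delta\right]\right)$$
examples, and we prove a matching lower bound for all $n<b\le N$. We also determine the benefit of storing $c$ examples, up to constant factors in $c$. Below a threshold, storage saves only a constant factor. Above it, the first term decays exponentially in $c\varepsilon^2$.

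## 1 Introduction

A pattern discovery system has to choose, from a large space of hypotheses, a few whose utility is nearly maximal. When utilities are estimated from randomly drawn records, two resources are spent: examples and memory. The two interact, because one example can update the statistics of every hypothesis that is in memory at the time.

Scheffer and Wrobel [13, Theorem 1] proved that their algorithm LCM-GSS finds $n$ approximately best hypotheses with any buffer size $b>n$. The algorithm divides the permitted error $\varepsilon$ among layers of compression, which can be expensive. For $b=n+1$ there are $N-n$ layers, and the worst-case sample size is at least cubic in $N-n$.

In this paper, we strengthen that theorem to a tight trade-off between memory and sample size. Our algorithm is deterministic, accepts any utility function with a confidence bound, and obeys its sample bound on every run. The bound decreases in inverse proportion to the number $b-n$ of spare buffer positions, until it reaches the sample size needed with unlimited memory. For classification accuracy, no algorithm does better by more than a constant factor, even in expectation. We extend both bounds to algorithms that also store examples.

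Section 2 reviews earlier results, and Section 3 fixes the model. Section 4 develops the estimation subroutine. Section 5 presents the algorithm and its guarantees, Section 6 proves the lower bounds, and Section 7 discusses what remains open.

## 2 Prior Work

Sequential analysis [15] underlies both Hoeffding races [10] and the GSS algorithm [12], which keep all hypotheses in memory. LCM-GSS [13] removes this requirement. Most later progress concerns multi-armed bandits, where utilities are means and each example evaluates a single hypothesis. For $N\ge2n$, the optimal number of evaluations is $\Theta(N\varepsilon^{-2}\ln(n/\delta))$ [3, 6, 7, 9].

One can then ask how little memory suffices for this number of evaluations. Assadi and Wang [2] store $O(n)$ hypotheses when the gap below the $n$-th best utility is known. The closest result to ours is that of Jin, Huang, Tang and Xiao [5], who need no gap. They make one pass, evaluate only the current hypothesis, and use $O(N\varepsilon^{-2}\ln(n/\delta))$ evaluations in expectation. Their stated guarantee compares each returned hypothesis with the $n$-th best, which is weaker than the guarantee of [13].

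Our question is how many *examples* are needed when the whole buffer shares each example. For $b=n+1$ and $N\ge 2n$, our upper bound has the order obtained in [5]. For larger buffers, the earlier results leave gaps on both sides. Copies of the algorithm of [5] run side by side would each hold $n$ candidates, giving a speed-up of at most $b/(n+1)$ where we obtain $b-n$. Processing batches under a union bound gives the speed-up $b-n$, but costs $\ln(N/\delta)$ per batch in place of $\ln(n/\delta)$. Dividing the lower bound of [7] by $b$ can miss the truth by a factor of order $n$.

Simultaneous evaluations without a memory limit are studied in [16]. Memory–sample trade-offs that are tight up to logarithmic factors are known for prediction with experts [14], and related trade-offs are known for selecting a probability distribution [1]. In those settings, discarded candidates can be revisited.

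We borrow several techniques. Tests of growing length and a margin for replacing a candidate appear in [5], and our accounting by age is related to the budgets of [2]. Our filter is median elimination [3, 6], arranged in layers as in [2, 13]. The change of measure and the counting step in Lemma 7 follow [7, 9].

## 3 Problem Setting

Let $D$ be a distribution on examples, $H$ a set of $N$ hypotheses, and $f(h)$ the utility of $h$ under $D$. The first two definitions are those of [13].

**Definition 1 (Approximate $n$-best hypotheses problem).** *Given $n,\varepsilon,\delta$, return $G\subseteq H$ with $|G|=n$ such that, with probability at least $1-\delta$, every $h\in H\setminus G$ satisfies $f(h)\le\min_{h'\in G}f(h')+\varepsilon$.*

**Definition 2 (Utility confidence bound).** *Let $\hat f(h,Q_m)$ estimate $f(h)$ from a sample $Q_m$ of $m$ independent examples. A function $E$ is a confidence bound if $\Pr[|\hat f(h,Q_m)-f(h)|\le E(m,\eta)]\ge1-\eta$ for all $h,m,\eta$.*

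As in [13], $\hat f$ is computed from statistics that are updated one example at a time. We use a single value of $E$, by fixing an integer $m_0$ with
$$E(m_0,1/16)\le\varepsilon/40 .$$
For classification accuracy, or any average of instance utilities in $[0,1]$, Hoeffding's inequality gives $m_0=O(\varepsilon^{-2})$. Estimates for different hypotheses may be arbitrarily dependent.

**Definition 3 ($(b,c)$-algorithm).** *A $(b,c)$-algorithm has a buffer for $b$ hypotheses and a store for $c$ examples. It knows $N$ and loads hypotheses from a generator that lists $H$ once, in an arbitrary fixed order. Deleted hypotheses are lost. A newly drawn example is evaluated on the buffered hypotheses and is then stored or dropped. Buffered hypotheses may also be evaluated on stored examples. These evaluations are the only source of information about $f$. The result must be in the buffer at termination. The* sample size *is the number of examples drawn.*

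LCM-GSS is a $(b,0)$-algorithm. Throughout, $1\le n<b\le N$ and $0<\delta\le1/2$, and we write
$$r=N-n,\qquad s=b-n,\qquad k=\min(n,r).$$
All constants, including those hidden in $O(\cdot)$, are absolute.

## 4 Measuring Utilities

Our algorithm needs estimates of increasing precision, but $E(m,\eta)$ may decrease very slowly in $m$. We therefore replace $f$ by a nearby function that can always be estimated quickly. The construction is a smoothed form of the median trick [4]. Let
$$\lambda=\varepsilon/20,\qquad \tau(\eta)=2m_0\lceil128\ln(3/\eta)\rceil .$$

**Lemma 1.** *There are a function $\varphi:H\to\mathbb R$ with $|\varphi(h)-f(h)/\lambda|\le3/2$ and a procedure Measure$(\ell,\eta)$ with the following property. For an integer level $\ell\ge0$ and $0<\eta\le1/8$, the procedure reads $8^\ell\tau(\eta)$ examples and assigns to each given hypothesis $h$ a value $v(h)$ with*
$$\Pr\big[|v(h)-\varphi(h)|>2^{-\ell}\big]\le16^{-\ell}\eta .$$
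*Besides the statistics of $\hat f$, it keeps $O(1)$ numbers per hypothesis.*

*Proof.* Fix $h$. A block $Q$ of $m_0$ examples yields the integer $Y=\lfloor\hat f(h,Q)/\lambda\rfloor$. With $g=\lfloor f(h)/\lambda-1/2\rfloor$, we have $\Pr[Y\in\{g,g+1\}]\ge15/16$.

Let $\psi(z)=\min(1,\max(0,z))$ and $F(z)=\mathbb E\,\psi(z-Y)$. The function $F$ is nondecreasing, equals $\Pr[Y<z]$ at integers $z$, and is linear in between. In particular, $F(g)\le1/16$ and $F(g+2)\ge15/16$.

If $F$ takes a value in $[1/4,3/4]$ on $[g,g+1]$, then $F(g+1)\ge1/4$, so its slope on that interval is at least $3/16$. The same holds on $[g+1,g+2]$, by symmetry. Hence there is a unique $\varphi=\varphi(h)\in[g,g+2]$ with $F(\varphi)=1/2$, and
$$F(\varphi-u)\le\tfrac12-\tfrac u8,\qquad F(\varphi+u)\ge\tfrac12+\tfrac u8\qquad(0<u\le1).\tag{1}$$
Since $f(h)/\lambda\in[g+1/2,g+3/2)$, it is within $3/2$ of $\varphi$.

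The procedure reads $2t$ blocks, where $t=8^\ell\lceil128\ln(3/\eta)\rceil$. On the first $t$ values of $Y$, it runs the Misra–Gries algorithm [11] with three counters. That algorithm never overcounts a value and undercounts by at most $t/4$. By Hoeffding's inequality, at most $t/8$ of the values lie outside $\{g,g+1\}$, except with probability $e^{-t/128}$. In that case, one of $g$ and $g+1$ has a counter of at least $7t/16-t/4>t/8$. The value $Y^*$ with the largest counter is then $g$ or $g+1$, so $\varphi\in I=[Y^*-1,Y^*+2]$.

Let $\hat F(z)$ be the average of $\psi(z-Y)$ over the other $t$ blocks. The procedure returns the point of $I$ nearest to $\min\{z:\hat F(z)\ge1/2\}$. This point is determined by the values of $\hat F$ at the four integers in $I$, so four counters suffice.

By (1) and Hoeffding's inequality, $\hat F(\varphi-u)<1/2\le\hat F(\varphi+u)$, except with probability $2e^{-tu^2/32}$. For $u=2^{-\ell}$, the total error probability is at most
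$$3e^{-tu^2/128}\le3(\eta/3)^{2^\ell}\le16^{-\ell}\eta .\qquad\diamond$$

We call a level-$\ell$ value *accurate* if it is within $2^{-\ell}$ of $\varphi$. In this section and the next, "best" refers to $\varphi$, with ties broken in a fixed way. A set $S'\subseteq S$ with $|S'|\ge n$ is a *$u$-core* of $S$ if every $h\in S\setminus S'$ has $n$ *witnesses*, that is, members $h'\in S'$ with $\varphi(h')\ge\varphi(h)-u$.

**Lemma 2.** *(a) It suffices to check the core condition for those $h$ that are among the $n$ best of $S$. (b) A $u$-core of a $u'$-core of $S$ is a $(u+u')$-core of $S$. (c) A $17$-core of $H$ with $n$ elements satisfies the inequality of Definition 1.*

*Proof.* (a) If the $n$ best all lie in $S'$, they are witnesses for every other hypothesis. Otherwise, the witnesses of a missing one serve for all hypotheses outside the $n$ best.

(b) Consider a hypothesis removed in the first reduction. Either all its witnesses survive the second reduction, or one of them is removed and supplies $n$ witnesses at a further loss of $u$.

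(c) By Lemma 1, $f(h)-f(h')\le(17+3)\lambda=\varepsilon$ for $h$ outside the core and $h'$ inside it. $\diamond$

## 5 Constant Memory Sampling

The central procedure, Replace (Table 1), keeps $n$ candidates on $n$ *seats* and compares them with batches of new hypotheses. The comparisons are so cheap that some will be wrong in a long run. A proposed swap is therefore *audited* by increasingly precise measurements. The longer the seat has gone unchanged, the deeper the audit.

Two facts make audits affordable. A deep audit that succeeds is paid for by the long period in which the seat did not change. An audit that fails at a deep level requires a precise measurement to be wrong, which is very unlikely.

---

**Table 1.** Procedure Replace$(S,w)$

**Input:** a sequence $S$ of at least $n$ hypotheses and a batch size $w$. **Output:** $n$ hypotheses.

**Let** $\eta=\delta/(1000n^3(n+w))$, and **let** $d(a)$ be the least integer $d\ge0$ with $a\le8^dn$.

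1. Put the first $n$ hypotheses on the seats. Give each seat age $0$.
2. **For** each batch of the next $w$ hypotheses (the last may be shorter), perform one *round*:
   - (a) Increase all ages by one. Obtain values $v_0$ for the seated hypotheses and the batch by one call of Measure$(0,\eta)$.
   - (b) **For** each $y$ in the batch:
     - i. **Let** $x$ be a seated hypothesis of least $v_0$, and **let** $a$ be the age of its seat.
     - ii. **If** $v_0(y)<v_0(x)+7$, delete $y$ and continue with the next $y$.
     - iii. **If** this seat has had fewer than 10 swaps in this round, audit to depth $d(a)$. **If** the audit fails, delete $y$ and the rest of the batch, and go to (c).
     - iv. *Swap:* delete $x$ and give its seat to $y$.
   - (c) Reset to $0$ the age of every seat that had a swap in this round.
3. **Return** the seated hypotheses.

**Audit to depth $d$.** **For** $\ell=1,\dots,d$: call Measure$(\ell,\eta)$ on fresh examples to obtain values $v_\ell$ for all hypotheses that the procedure holds. Fail at once if $|v_\ell(h)-v_{\ell-1}(h)|>3\cdot2^{-\ell}$ for one of them.

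---

The procedure has two modes.

- In *parallel mode*, the whole batch is loaded in step 2a, which takes $n+w$ buffer positions. An audit skips the levels already passed in the same round. We set $\nu=1$.
- In *stored mode*, the $\tau(\eta)$ examples of step 2a are stored. Each $y$ is loaded, and $v_0(y)$ computed, only when its turn comes, so $n+1$ buffer positions suffice. Every audit starts at level 1. We set $\nu=10n$.

A round has at most $10n$ audits. In either mode, it therefore calls Measure at most $\nu$ times per level. With $J=\lceil(|S|-n)/w\rceil$ rounds, we impose a limit of $12\nu J\tau(\eta)$ examples. If the procedure is about to exceed this limit, it returns the seated hypotheses.

**Lemma 3.** *For every fixed $S$ and in either mode, Replace returns a $9$-core of $S$ with probability at least $1-\delta/2$.*

*Proof.* We analyze the procedure without the limit, and bound the probability of exceeding it at the end. Let $\zeta=10n(n+w)\eta=\delta/(100n^2)$. Each call of Measure concerns at most $n+w$ hypotheses, which are determined before its examples are drawn. Thus, in each round,
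$$\Pr[\text{some level-}\ell\text{ value is inaccurate}\mid\text{earlier rounds}]\le16^{-\ell}\zeta.\tag{2}$$

Let $T$ be the set of the $n$ best hypotheses of $S$, and let $\theta=\min_{h\in T}\varphi(h)$. Call $h$ *valuable* if $\varphi(h)\ge\theta-9$. Call a round *special* if its batch meets $T$. There are at most $n$ special rounds, and they are fixed in advance. A round is *faulty* if one of the following holds.

- (F1) It is special and contains an inaccurate value.
- (F2) In step 2a, some seat has a valuable occupant and receives age $a$, and some level-$d(a)$ value of the round is inaccurate.

*Rounds without a fault.* We claim that such a round has two properties.

- (P1) On a seat whose occupant is valuable at the start of the round, every swap raises $\varphi$ by at least $1$.
- (P2) If some $h\in T$ is deleted, all hypotheses seated at the end of the round have $\varphi\ge\varphi(h)-9$.

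Suppose first that the round is special. All values are accurate, so no audit fails and every swap raises $\varphi$ by at least $5$. When a hypothesis $h$ is deleted, all those seated from then until the end of the round have $v_0\ge v_0(h)-7$, and hence $\varphi\ge\varphi(h)-9$. Both properties follow.

Now suppose that the round is not special, and consider a seat as in (P1), of age $a$. Each of its first ten swaps has passed an audit to depth $d=d(a)$, and the level-$d$ values are accurate. Both hypotheses involved in such a swap therefore satisfy
$$|v_0-\varphi|\le\sum_{\ell=1}^d3\cdot2^{-\ell}+2^{-d}\le3,$$
so the swap raises $\varphi$ by at least $7-6=1$. Ten such swaps would lead to $\varphi\ge\theta+1$, whereas the whole batch has $\varphi\le\theta$. So the seat has fewer than ten swaps, which proves (P1). For the same reason, no member of $T$ loses its seat, and (P2) holds vacuously.

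If no round is faulty, the result is a $9$-core. Indeed, after a round that deletes $h\in T$, all occupants have $\varphi\ge\varphi(h)-9\ge\theta-9$ by (P2). By (P1), $\varphi$ never decreases on any seat afterwards. Lemma 2(a) now applies.

*Probability of a fault.* By (2), (F1) occurs in some round with probability at most $2n\zeta$.

For (F2), consider the valuable hypotheses that are seated at the start of some round, up to and including the first faulty one. By (P1), each seat has at most ten of them with $\varphi\in[\theta-9,\theta]$. All others belong to $T$. Hence there are at most $11n$ of them on every run.

At the successive round starts at which one hypothesis is seated, its seat receives the ages $1,2,3,\dots$, and
$$\sum_{a\ge1}16^{-d(a)}\le\sum_{d\ge0}n\,8^d16^{-d}=2n .$$
Let $V_j$ be the sum of $16^{-d(a)}$ over the seats with valuable occupants in step 2a of round $j$. This quantity is determined by the earlier rounds. By (2), the probability that there is a first faulty round and that it satisfies (F2) is at most
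$$\zeta\,\mathbb E\sum_j\mathbf 1[\text{no fault before round }j]\,V_j\le\zeta\cdot11n\cdot2n .$$

*Sample size.* Let $\ell_j$ be the deepest level measured in round $j$. The round draws at most $\frac87\nu8^{\ell_j}\tau(\eta)$ examples.

Let $\alpha_j$ be the sum of the ages that are reset in round $j$. Each round adds $n$ to the total age, so $\sum_j\alpha_j\le nJ$. Let $\beta_j=8^\ell$ if an audit fails at level $\ell$ in round $j$, and let $\beta_j=0$ if no audit fails. A successful audit to depth $d\ge1$ leads to the reset of an age greater than $8^{d-1}n$. Therefore
$$8^{\ell_j}\le1+8\alpha_j/n+\beta_j .$$

An audit can fail at level $\ell$ only if a value of level $\ell-1$ or $\ell$ is inaccurate. By (2),
$$\mathbb E\beta_j\le\sum_{\ell\ge1}8^\ell\cdot17\cdot16^{-\ell}\zeta=17\zeta .$$
By Markov's inequality, $\sum_j\beta_j\le J$, except with probability $17\zeta$. In that case, the sample size is at most $\frac{80}7\nu J\tau(\eta)$, which is within the limit.

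The three error probabilities add up to at most $41n^2\zeta<\delta/2$. $\diamond$

In parallel mode, a round costs $O(m_0\ln(b/\delta))$ examples on average. To reduce $\ln b$ to $\ln n$, the complete algorithm (Table 2) uses up to half of the spare positions for a filter that shortens the input of Replace.

---

**Table 2.** Algorithm ACS (Audited Constant-Memory Sampling)

**Input:** $n,\varepsilon,\delta$ and $b>n$. **Output:** $n$ hypotheses.

1. **If** $r\le n$, use the *direct method*. Load the first $n$ hypotheses and call Measure$(0,\delta/(4n))$ for them. Load the others in batches of $s$, and call Measure$(0,\delta/(4r))$ for each batch. After each batch, keep the $n$ hypotheses of highest value. At the end, **return** them.
2. **Let** $R\ge0$ be the largest integer with $64n(2^R-1)\le s/2$. For $0\le\ell<R$, reserve a *layer* $\ell$ with $q_\ell=32n\,2^{R-\ell}$ positions. "Layer $R$" is the input of Replace, run in parallel mode with $w=\lceil s/2\rceil$.
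3. Pass the hypotheses of $H$ to layer $0$, one at a time. **Whenever** a layer $\ell<R$ becomes full:
   - (a) Call Measure$(\ell,\delta/(140n))$ for its contents.
   - (b) Delete all but the $q_\ell/32$ of highest value, and pass these to layer $\ell+1$, one at a time.
4. When $H$ is exhausted, pass what remains in the layers directly to Replace. **Return** its result.

---

The layers occupy $64n(2^R-1)\le\lfloor s/2\rfloor$ positions and Replace occupies $n+\lceil s/2\rceil$. So ACS never holds more than $b$ hypotheses. Besides the statistics of $\hat f$, it keeps $O(b)$ numbers.

The length of the input of Replace does not depend on the data, so its sample limit is known in advance. Moreover, all calls of Measure use fresh examples, and nothing is passed back to an earlier layer. We may therefore give each layer, and Replace, its own independent supply of examples, and treat the input of each as fixed by conditioning on the earlier supplies.

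**Lemma 4.** *The layers draw at most $16(N/s)\,\tau(\delta/(140n))$ examples and pass at most $32^{-R}N+s/2$ hypotheses to Replace. With probability at least $1-\delta/2$, these hypotheses form a $4$-core of $H$.*

*Proof.* Layer $\ell$ receives at most $32^{-\ell}N$ hypotheses in step 3, and step 4 passes on at most $s/2$. By the maximality of $R$, we have $s<256n2^R$, so $q_\ell>2^{-\ell}s/8$. Layer $\ell$ thus becomes full at most $8\cdot16^{-\ell}N/s$ times. Multiplying by $8^\ell\tau(\delta/(140n))$ and summing over $\ell$ gives the sample bound.

Let $U_\ell$ be the set of hypotheses not deleted by layers $0,\dots,\ell-1$, and let $\eta_\ell=16^{-\ell}\delta/(140n)$. Suppose that $h$ is among the $n$ best of $U_\ell$ and is measured in layer $\ell$. Its value is inaccurate with probability at most $\eta_\ell$. By Markov's inequality, more than $q_\ell/64$ values in the same call are inaccurate with probability at most $64\eta_\ell$.

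If neither happens and $h$ is deleted, then at least $q_\ell/64\ge n$ survivors have accurate values, and these have $\varphi\ge\varphi(h)-2^{1-\ell}$. By Lemma 2(a), $U_{\ell+1}$ is a $2^{1-\ell}$-core of $U_\ell$, except with probability $65n\eta_\ell$. These probabilities sum to less than $\delta/2$, and Lemma 2(b) completes the proof. $\diamond$

We can now state the strengthened form of the theorem of [13].

**Theorem 1.** *For every $b>n$, ACS is a deterministic $(b,0)$-algorithm that solves the approximate $n$-best hypotheses problem. On every run, its sample size is*
$$O\!\left(m_0\left[\frac rs\ln\frac k\delta+\ln\frac N\delta\right]\right).$$

*Proof.* We show that the result is a $13$-core of $H$ with probability at least $1-\delta$. This suffices by Lemma 2(c).

In the direct method, all values are accurate with probability at least $1-\delta/2$, and the result is then a $2$-core. The sample size is $\tau(\delta/(4n))+\lceil r/s\rceil\tau(\delta/(4r))$. This has the required order, since $k=r$.

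Now let $r>n$, so that $k=n$ and $N<2r$. Lemmas 3, 4 and 2(b) give a $13$-core with probability at least $1-\delta$. The layers draw $O(m_0(r/s)\ln(n/\delta))$ examples. Replace has $J\le2\cdot32^{-R}N/s+2$ rounds and draws $O(Jm_0\ln(b/\delta))$ examples. Since $b<257n2^R$, we have $32^{-R}\ln(b/\delta)=O(\ln(n/\delta))$. Together with $b\le N$, this gives the bound. $\diamond$

A sufficiently large store reduces the first term exponentially.

**Theorem 2.** *There is a constant $C$ such that, for all $b>n$ and $c\ge Cm_0\ln(k/\delta)$, a deterministic $(b,c)$-algorithm solves the approximate $n$-best hypotheses problem. On every run, its sample size is*
$$O\!\left(m_0\left[\frac rs\,e^{-c/(1024m_0)}+\ln\frac N\delta\right]\right).$$

*Proof.* Let $\gamma=c/m_0$ and $K=\lfloor e^{\gamma/512}\rfloor$. We have $\tau(\eta)\le m_0(256\ln(3/\eta)+2)$ and $256\ln K\le\gamma/2$. For sufficiently large $C$, it follows that
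$$K\ge k,\qquad\tau\!\left(\frac{\delta}{1000k^3(k+K)}\right)\le c,\qquad\frac{k^2\gamma}K\le e^{-\gamma/1024}.\tag{3}$$

If $r\le K$, use the direct method, but measure all batches on one stored sample of size $\tau(\delta/(4r))\le c$. The union bound for its correctness is unaffected, and the sample size is $O(m_0\ln(N/\delta))$. From now on let $r>K$, which implies $k=n$ and $N<2r$.

If $s\le2n+1$, run Replace$(H,K)$ in stored mode. The store suffices by (3), and Lemma 3 gives correctness. The sample size is at most
$$120n\lceil r/K\rceil c\le720\,m_0\,\frac rs\cdot\frac{n^2\gamma}K ,$$
and (3) gives the bound.

If $s\ge2n+2$, store one sample for Measure$(0,\delta/(4nK))$. This costs $O(m_0\ln(N/\delta))$ examples. Divide $H$ into consecutive groups of $K$ hypotheses, the last possibly smaller. Using $n+1$ positions, retain the $n$ hypotheses of highest value from each group, or the whole group if it has fewer.

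At most $n$ groups contain one of the $n$ best of $H$. With probability at least $1-\delta/4$, all values in these groups are accurate. The retained hypotheses then form a $2$-core, by Lemma 2(a). Their number is known in advance and is at most $n\lceil N/K\rceil\le4nr/K$.

Pass them, group by group, to ACS with fresh examples and confidence parameter $\delta/2$. ACS may use the other $b-n-1\ge n+s/2$ positions, or as many of them as it has inputs. The result is a $15$-core of $H$ with probability at least $1-\delta$. By Theorem 1, ACS draws
$$O\!\left(m_0\left[\frac{nr}{sK}\ln\frac n\delta+\ln\frac N\delta\right]\right)$$
examples. Since $\ln(n/\delta)\le\gamma$, (3) again gives the bound. $\diamond$

## 6 Lower Bounds

In this section, the utility is classification accuracy, $\varepsilon\le1/16$ and $\delta\le1/400$. An example is a vector of $N$ independent bits, where bit $i$ says whether the $i$-th hypothesis classifies it correctly.

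Fix a $(b,c)$-algorithm that solves the problem for all such distributions. It may be randomized and may keep unlimited records of its past evaluations. Let $M$ be the supremum of its expected sample size over these distributions. We may assume that $M$ is finite.

The first bound is a standard one, and it holds regardless of memory.

**Lemma 5.** $M\ge\ln(N/\delta)/(68\varepsilon^2)$.

*Proof.* If $r\ge n$, give utility $1$ to $n-1$ hypotheses and $1/2$ to the rest. Instance $i$ raises the $i$-th of the rest to $1/2+2\varepsilon$. If $r<n$, give utility $0$ to $r-1$ hypotheses and $1/2$ to the rest. Instance $i$ then lowers the $i$-th of the rest to $1/2-2\varepsilon$.

Either way, there are at least $N/2+1$ instances. Each has exactly one correct answer, and these answers are distinct. So for some $j\ne1$, the answer for instance $j$ is returned with probability at most $2\delta/N$ under instance $1$.

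Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli distributions. Since $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, the divergence per example from instance $j$ to instance $1$ is at most $34\varepsilon^2$. We apply the change-of-measure inequality [8, Lemma 1]: the expected sample size under one distribution, times the divergence per example to a second distribution, is at least $\mathrm{kl}(p,p')$, where $p$ and $p'$ are the two probabilities of any event determined at termination. Using $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$, we get
$$34\varepsilon^2M\ge(1-\delta)\ln\frac N{2\delta}-\ln2\ge\frac12\ln\frac N\delta .\qquad\diamond$$

For the other term, we show that many poor hypotheses look good for a while, and that only $s$ of them can be held at once. The next lemma provides a rule for marking such hypotheses.

**Lemma 6.** *Let $P_\pm$ be the law of $m$ independent bits of mean $1/2\pm2\varepsilon$, and let $\kappa=60m\varepsilon^2+1$. In each of the following two cases, there is a function $\mu:\{0,1\}^m\to[0,1]$, with mean $p$ under $P_-$, such that*
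$$\mu(z)P_-(z)\le A\,p\,P_+(z)\quad\text{for all }z.\tag{4}$$
*(a) $p\ge1/2$ and $A=2e^\kappa$. (b) $p\ge e^{-\kappa}/2$ and $A=2$.*

*Proof.* The log-likelihood ratio $\Lambda=\ln(P_+/P_-)$ is a sum of $m$ terms $\pm\rho$, where $\rho=\ln\frac{1+4\varepsilon}{1-4\varepsilon}\le9\varepsilon$. Under $P_+$, its mean is at most $36m\varepsilon^2$, and its standard deviation is at most $9\varepsilon\sqrt m\le24m\varepsilon^2+1$. Cantelli's inequality and symmetry give
$$P_-[\Lambda\ge-\kappa]=P_+[\Lambda\le\kappa]\ge1/2 .$$
For (a), take $\mu=\mathbf 1[\Lambda\ge-\kappa]$, so that $\mu P_-\le e^\kappa P_+$. For (b), take $\mu=e^{\Lambda-\kappa}\mathbf 1[\Lambda\le\kappa]$, so that $\mu P_-=e^{-\kappa}\mathbf 1[\Lambda\le\kappa]P_+$. $\diamond$

**Lemma 7.** *Let $t\ge0$ be an integer. Suppose that (4) holds for $m=c+t$, with $p>0$ and $A\le k/(40\delta)$. Then*
$$M\ge\frac{t+1}4\left\lfloor\frac{pr}{34s}\right\rfloor .$$

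*Proof.* Give the first $n$ hypotheses utility $1/2$. Among the other $r$, those in a set $Z$ with $|Z|\le n$ have utility $1/2+2\varepsilon$. The rest are *poor* and have utility $1/2-2\varepsilon$. A correct answer contains $Z$ and contains no poor hypothesis.

We may assume that the algorithm loads every hypothesis and deletes every one it does not return, since with $b>n$ this costs no examples. We may also assume that each hypothesis reveals exactly $c$ bits when loaded, and one more for each example drawn during its stay. These bits can be read from a separate tape of independent bits for each hypothesis. This is because the choice of the examples stored before a hypothesis is loaded does not depend on its bits.

*Mark* each poor hypothesis with probability $\mu(z)$, where $z$ consists of the first $m$ bits of its tape. The marks are hidden from the algorithm. They are independent, and each has probability $p$. Call a hypothesis *rushed* if it is deleted after staying for at most $t$ draws. Let $W$ be the number of marked, rushed hypotheses if the answer is correct, and let $W=0$ otherwise.

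*Few marked hypotheses are rushed.* Put $k'=\lceil k/2\rceil$ and $r'=r-k'+1\ge r/2$. For $|Z|=k'-1$ and a poor hypothesis $h$, let $\mathcal E_{Z,h}$ be the event that $h$ is rushed and all of $Z$ is returned. This event depends on the tape of $h$ only through its first $m$ bits. Conditioning on these bits and applying (4) gives
$$\Pr\nolimits_Z[\mathcal E_{Z,h}\text{ and }h\text{ is marked}]\le Ap\,\Pr\nolimits_{Z\cup\{h\}}[\mathcal E_{Z,h}].$$
For a fixed set $Z'$ of size $k'$, the events $\mathcal E_{Z'\setminus\{h\},h}$ with $h\in Z'$ are disjoint, and each is an error on instance $Z'$. Summing over $Z$ and $h$ therefore yields $\sum_Z\mathbb E_ZW\le Ap\delta\binom r{k'}$. There are $\binom r{k'-1}$ sets $Z$, so one of them satisfies
$$\mathbb E_ZW\le Ap\delta\,r'/k'\le pr'/20.\tag{5}$$
Fix this $Z$. Its instance has $r'$ poor hypotheses.

*Few poor hypotheses are held.* Fix any hypothesis $h$. Just after $h$ is loaded, the buffer holds more than $s$ poor hypotheses with probability at most $\delta$. To see this, consider the instance in which all later members of $Z$ are made poor. Up to this moment, the run has the same distribution. If the buffer holds more than $s$ poor hypotheses, it holds fewer than $n$ others, and only poor ones are still to come. The algorithm must then err on the modified instance.

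*Many draws are needed.* Let $g=\lceil16s/p\rceil\le17s/p$. Form $B=\lfloor r'/g\rfloor\ge\lfloor pr/(34s)\rfloor$ disjoint groups, each of $g$ consecutive poor hypotheses. We may assume $B\ge1$, so that $r'\le2Bg$. Let $M_j$ be the number of examples drawn between the loading of the first and the last member of group $j$. Let $\mathcal G_j$ be the event that all of the following hold:

1. the answer is correct;
2. at least $gp/2$ members of group $j$ are marked;
3. at most $s$ poor hypotheses are held just after its last member is loaded;
4. $M_j\le t$.

On $\mathcal G_j$, the group contributes at least $gp/2-s\ge7gp/16$ to $W$. By (5),
$$\sum_j\Pr[\mathcal G_j]\le\frac{16}{7gp}\cdot\frac{2Bgp}{20}\le\frac B4 .$$
Conditions 1 and 3 each fail with probability at most $\delta$. By Chebyshev's inequality, condition 2 fails with probability at most $4/(gp)\le1/4$. Hence
$$\sum_j\Pr[M_j\le t]\le B(1/2+2\delta)\le3B/4 .$$
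The $M_j$ count disjoint sets of draws, so $M\ge\sum_j\mathbb EM_j\ge(t+1)B/4$. $\diamond$

**Theorem 3.** *Let $\varepsilon\le1/16$ and $\delta\le1/400$. Every $(b,c)$-algorithm that solves the approximate $n$-best hypotheses problem for classification accuracy has worst-case expected sample size*
$$\Omega\!\left(\frac1{\varepsilon^2}\left[\sigma\,\frac rs\ln\frac k\delta+\ln\frac N\delta\right]\right),$$
*where $\sigma=1$ if $c\le\ln(k/\delta)/(1200\varepsilon^2)$, and $\sigma=e^{-120c\varepsilon^2}$ otherwise.*

*Proof.* Let $L=\ln(k/\delta)$ and $t=\lfloor L/(1200\varepsilon^2)\rfloor$. In the first case, $\kappa\le L/10+1$. Lemma 6(a) gives $A\le2e(k/\delta)^{1/10}$, which is at most $k/(40\delta)$ because $400^{9/10}>80e$. In the second case, $m\le2c$, and we use Lemma 6(b).

In both cases $p\ge\sigma/(2e)$, and Lemma 7 gives
$$M\ge\frac L{4800\varepsilon^2}\left(\frac{\sigma r}{68e\,s}-1\right).$$
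Adding the inequality of Lemma 5 and using $L\le\ln(N/\delta)$ proves the claim. $\diamond$

Since $m_0=O(\varepsilon^{-2})$ for accuracy, Theorems 1 and 3 combine as follows.

**Corollary 1.** *For classification accuracy, $\varepsilon\le1/16$, $\delta\le1/400$ and all $1\le n<b\le N$, the optimal worst-case sample size of a $(b,0)$-algorithm is*
$$\Theta\!\left(\frac1{\varepsilon^2}\left[\frac{N-n}{b-n}\ln\frac{\min(n,N-n)}\delta+\ln\frac N\delta\right]\right).$$
*This holds both for the expected sample size and for a bound that must be met on every run.*

## 7 Discussion

Corollary 1 gives the price of constant memory up to a constant factor. The relevant resource is the number $b-n$ of spare positions, since the other $n$ must hold an answer in case nothing better arrives. A buffer is as good as unlimited memory, up to a constant factor, exactly when $b-n=\Omega(r\ln(k/\delta)/\ln(N/\delta))$. For fixed $n$ and $\delta$, this means a buffer of order $N/\ln N$.

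Memory for examples behaves differently. It saves only a constant factor until $c$ is of order $\varepsilon^{-2}\ln(k/\delta)$. Beyond that point, Theorems 2 and 3 show that the first term shrinks by a factor $e^{-\Theta(c\varepsilon^2)}$. We have not determined the constants in this threshold and this exponent.

The upper bounds apply to every utility function with a confidence bound. We have proved them optimal only for accuracy, and only for a single enumeration of the hypotheses. Our constants are large, and we make no claim about empirical performance. Unlike GSS, the algorithm does not stop early on easy instances. Combining such early stopping with the optimal worst-case trade-off is a natural next problem.
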